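\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\Large\bf The Optimal Order of the Quotient Constant\\ under Mutual Incoherence Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~Li and Chen derive an oracle inequality for non-sparse signals from two properties of the measurement matrix: small coherence, and the $\ell_1$ quotient property with a constant $\alpha$. We determine how far the two can hold together. Among $m\times n$ matrices with unit columns and $n\geq2m$, the largest $\alpha$ compatible with coherence at most $\mu<1/4$ has the exact order $\mu\sqrt{\log(1/\mu)}$. The upper bound follows from classical results, and our main contribution is the matching example. For $m=q^4$, with $q$ a power of two tending to infinity, there is a union of about $m^{3/4}$ orthonormal bases with coherence at most $64/\sqrt m$ and $\alpha=(1+o(1))\sqrt{2\log(n/m)/m}$. This coherence is optimal up to a constant, and this $\alpha$ is asymptotically the best for any matrix of that size with unit columns. We also show that matrices with coherence at most $1/(8s)$ and a quotient constant of optimal order can make the Lasso and the Dantzig selector amplify the $\ell_2$ tail of a signal by a factor of order $\sqrt{s/\log(2s)}$.

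\section{Introduction}\label{s1}

In compressed sensing one estimates $x\in\R^n$ from
$$
b=Ax+z,
$$
where $A\in\R^{m\times n}$, $m<n$, and $z$ is noise. Two standard estimators are the Lasso \cite{T1996},
\begin{align}\label{Lasso}
\min_{y\in\R^n}~\lambda\|y\|_1+\frac12\|Ay-b\|_2^2,
\end{align}
and the Dantzig selector \cite{CT2007},
\begin{align}\label{DS}
\min_{y\in\R^n}~\|y\|_1\quad\text{subject to}\quad\|A^*(b-Ay)\|_\infty\leq\lambda.
\end{align}
All measurement matrices below have unit columns $A_1,\ldots,A_n$. We also assume that they have rank $m$, since otherwise $\R^m$ can be replaced by the range of $A$.

The coherence of $A$ is $\mu(A)=\max_{i\neq j}|\langle A_i,A_j\rangle|$, and the mutual incoherence property (MIP) asks that it be small \cite{DH2001}. Cai, Wang and Xu \cite{CWX2010} showed that $\mu(A)<1/(2s-1)$ is the sharp condition for stable recovery of $s$-sparse signals, and proved an oracle inequality for (\ref{DS}). Li and Chen \cite{LC2018} treated (\ref{Lasso}) under $\mu(A)<1/(4s)$. Wang, Zhang, Wang and Wang \cite{WZWW2018} then reached $1/(2s-1)$ for the Lasso with $\ell_2$ bounded noise.

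For non-sparse signals, the standard coherence bounds involve the $\ell_1$ norm of the tail of $x$. To get the $\ell_2$ norm instead, Li and Chen \cite[Section 3.2]{LC2018} combine MIP with the following property of Wojtaszczyk \cite{W2010}.

\begin{definition}
The matrix $A$ has the quotient property $LQ(\alpha)$ if for every $x\in\R^n$ there is $\tilde x$ with $A\tilde x=Ax$ and $\|\tilde x\|_1\leq\|Ax\|_2/\alpha$. The largest such $\alpha$ is the quotient constant $\alpha(A)$.
\end{definition}

Thus $\alpha(A)$ is the inradius of the convex hull of $\pm A_1,\ldots,\pm A_n$. Comparing support functions gives
\begin{align}\label{dual}
\alpha(A)=\min_{\|w\|_2=1}\|A^*w\|_\infty.
\end{align}
A small $\mu(A)$ says that the columns form a good packing of projective space, and a large $\alpha(A)$ says that they form a good covering.

Lemma 3.9 of \cite{LC2018} assumes both $\mu(A)<1/(s-1)$ and $LQ(\theta/\sqrt s)$, and its bound contains the factor $1/\theta$. The proof of Proposition 3.8 there applies it with $\theta\geq1/34$. We ask how large $\theta$ can really be, that is, how large $\alpha(A)$ can be for a given coherence.

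Each quantity is well understood by itself. Let $n\geq2m$. The Welch bound \cite{W1974} gives
\begin{align}\label{Welch}
\mu(A)\geq\sqrt{\frac{n-m}{m(n-1)}}\geq\frac1{\sqrt{2m}}.
\end{align}
The largest possible order of $\alpha(A)$ is $\sqrt{\log(n/m)/m}$ when $n\leq e^m$ \cite{BF1988,CP1988,G1989}. Gaussian and other random matrices attain it \cite{LPRT2005,W2010,FR2013}.

In the standard examples, however, $\alpha(A)$ does not exceed a constant multiple of $\mu(A)$. A normalized Gaussian matrix has coherence of order $\sqrt{\log n/m}$. Dual BCH codes of bounded degree give coherence $O(1/\sqrt m)$, but their covering radius is $m/2-\Theta(\sqrt m)$, so $\alpha(A)=O(1/\sqrt m)$ as well. Bazzi \cite{B2017} studied this logarithmic gap between dual BCH codes and random codes, and closed it when only almost all points have to be covered. Finally, if no column can be added to $A$ without raising the coherence above $\mu$, then (\ref{dual}) gives $\alpha(A)\geq\mu$. We know of no published family with $n\geq2m$ for which $\alpha(A)/\mu(A)$ is unbounded.

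We prove that the best quotient constant at coherence $\mu<1/4$ and $n\geq2m$ has order $\mu\sqrt{\log(1/\mu)}$. Hence the best $\theta$ has order $\sqrt{\log(2s)/s}$. The extremal matrices have $m=q^4$ rows, where $q$ is a power of two, and $n\sim m^{7/4}$ columns. They combine the coherence of an algebraic code with an asymptotically optimal covering.

Section \ref{s2} derives the upper bound from known results. Section \ref{s3} contains the construction, whose key step is a fourth moment inequality for a family of bases attached to the Klein quadric. Section \ref{s4} shows that the factor $1/\theta$ is really present in the error of (\ref{Lasso}) and (\ref{DS}). Section \ref{s5} lists what remains open.

As in \cite{LC2018}, $x_{\max(s)}$ keeps $s$ entries of $x$ of largest modulus, and $x_{-\max(s)}=x-x_{\max(s)}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

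\section{Upper Bound for the Quotient Constant}\label{s2}

\begin{proposition}\label{Upper}
Let $n\geq2m$.
\begin{itemize}
\item[(1)] We have $\alpha(A)\leq C\sqrt{\log(n/m)/m}$. Moreover, as $n/m\to\infty$,
$$
\alpha(A)\leq(1+o(1))\sqrt{\frac{2\log(n/m)}{m}}.
$$
\item[(2)] If $\mu(A)\leq\mu<1/4$, then $\alpha(A)\leq C\mu\sqrt{\log(1/\mu)}$.
\end{itemize}
\end{proposition}

Part (1) is classical. We recall Gluskin's argument \cite{G1989} because we need the leading constant. The proof uses two known lemmas.

\begin{lemma}[\v{S}id\'ak \cite{S1967}]\label{Sidak}
If $(g_1,\ldots,g_n)$ is a centered Gaussian vector and $\tau>0$, then $\Prob(\max_i|g_i|\leq\tau)\geq\prod_i\Prob(|g_i|\leq\tau)$.
\end{lemma}

\begin{lemma}[Alon \cite{A2009}]\label{Alon}
Let $n^{-1/2}\leq\mu<1/4$. A real $n\times n$ matrix with unit diagonal and off-diagonal entries of modulus at most $\mu$ has rank at least $c\log n/(\mu^2\log(1/\mu))$.
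\end{lemma}

\begin{proof}[Proof of Proposition \ref{Upper}]
Let $g\sim\mathcal N(0,I_m)$ and $\tau=\sqrt{2\log(n/m)}>1$. Each coordinate of $A^*g$ exceeds $\tau$ in modulus with probability at most $e^{-\tau^2/2}/\tau=m/(n\tau)\leq1/2$. By Lemma \ref{Sidak},
$$
\Prob(\|A^*g\|_\infty\leq\tau)\geq e^{-2m/\tau}.
$$
For $0<\rho<1$, Chernoff's bound gives $\Prob(\|g\|_2^2\leq\rho m)\leq(\rho e^{1-\rho})^{m/2}$. If $\rho-1-\log\rho>4/\tau$, the second probability is smaller than the first, and (\ref{dual}) gives $\alpha(A)\leq\tau/\sqrt{\rho m}$. We may always take $\rho=e^{-5}$, and we may let $\rho\to1$ when $\tau\to\infty$. This proves (1).

By (\ref{Welch}), $\mu\geq n^{-1/2}$. Lemma \ref{Alon}, applied to $A^*A$, gives $(\log n)/m\leq C\mu^2\log(1/\mu)$. So (2) follows from (1).
\end{proof}

\section{Incoherent Matrices with Optimal Quotient Constant}\label{s3}

Our main result is that one family of matrices attains both parts of Proposition \ref{Upper}.

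\begin{theorem}\label{Main}
Let $q\geq2$ be a power of two, $m=q^4$ and $n=(q^3+q^2+q+2)m$. There is a matrix $A\in\R^{m\times n}$, whose columns are a union of orthonormal bases, such that
$$
\mu(A)\leq\frac{64}{\sqrt m}\qquad\text{and}\qquad\alpha(A)=(1+o(1))\sqrt{\frac{2\log(n/m)}{m}}\quad\text{as }q\to\infty.
$$
\end{theorem}

\begin{theorem}\label{Tradeoff}
For $0<\mu<1/4$, let $\alpha^*(\mu)$ be the supremum of $\alpha(A)$ over all $m$, all $n\geq2m$ and all $A\in\R^{m\times n}$ with $\mu(A)\leq\mu$. Then
$$
c\,\mu\sqrt{\log(1/\mu)}\leq\alpha^*(\mu)\leq C\mu\sqrt{\log(1/\mu)}.
$$
\end{theorem}

Apart from one basis, each column of $A$ will be a concatenation of $q$ pieces. For two columns from different bases, all but at most four pairs of corresponding pieces are orthogonal. The pieces can therefore be given random signs at no cost in coherence. The inner product of a fixed vector $w$ with a column is then a Rademacher sum, which has Gaussian tails unless a few terms dominate. Lemma \ref{Fourth} will show that this can happen often only if $w$ already has a large inner product with some column.

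\subsection{Bases from the Klein Quadric}\label{s3.1}

We use the standard correspondence between totally singular subspaces and real orthonormal bases, due to Calderbank, Cameron, Kantor and Seidel \cite{CCKS1997}; see also \cite{DG1975}. We include the verifications that we need.

Let $F=\mathbb F_q$, $D=q^3$ and $\psi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}$ is the trace from $F$ to $\mathbb F_2$. For $v=(h,\xi)$ and $v'=(h',\xi')$ in $F^3\times F^3$, put
$$
Q(v)=h\cdot\xi,\qquad\beta(v,v')=h\cdot\xi'+h'\cdot\xi.
$$
Identify $\R^D$ with the real functions on $F^3$, and define orthogonal operators
$$
(T_vw)(x)=\psi(\xi\cdot x)\,w(x+h).
$$
Direct computation gives
\begin{align}\label{Weyl}
T_vT_{v'}=\psi(\xi'\cdot h)T_{v+v'}=\psi(\beta(v,v'))T_{v'}T_v,\qquad\tr T_v=0\quad(v\neq0).
\end{align}
If $Q(v)=0$, then $T_v^2=I$, so $T_v$ is symmetric.

Identify $F^3\times F^3$ with $\bigwedge^2F^4$ through the Pl\"ucker coordinates $h=(p_{01},p_{02},p_{03})$ and $\xi=(p_{23},p_{13},p_{12})$. We recall the Klein correspondence \cite{H1985}. The set
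$$
\mathcal Z=\{v\neq0:Q(v)=0\}
$$
consists of the nonzero decomposable vectors. Up to scalars, they represent the lines of the projective space $\mathcal P=PG(3,q)$. Two such lines meet exactly when $\beta(v,v')=0$.

The space $\mathcal P$ has $N=(q+1)(q^2+1)<2q^3$ points. For $u\in\mathcal P$, let $\Lambda_u=u\wedge F^4$. This is a three-dimensional $F$-subspace on which $Q$ and $\beta$ vanish, and its nonzero vectors represent the lines through $u$. Since $Q(v+v')=Q(v)+Q(v')+\beta(v,v')$, we have the following facts.
\begin{itemize}
\item[(K1)] For $u\neq u'$, the space $\Lambda_u\cap\Lambda_{u'}$ is spanned by one vector $v_{uu'}\neq0$.
\item[(K2)] Each $v\in\mathcal Z$ lies in exactly $q+1$ of the spaces $\Lambda_u$.
\item[(K3)] If $v,v',v+v'\in\mathcal Z$ and $v,v'$ are not proportional over $F$, then exactly one $\Lambda_u$ contains both $v$ and $v'$.
\end{itemize}

The operators $T_v$, $v\in\Lambda_u$, are commuting symmetric involutions. Let $\phi_{u,0}$ be a common unit eigenvector, with eigenvalues $\omega_u(v)=\pm1$. Each nonzero $j$ in the $F$-dual $\Lambda_u^*$ is the restriction of $\beta(v_j,\cdot)$ for some $v_j$. Put $\phi_{u,j}=T_{v_j}\phi_{u,0}$. By (\ref{Weyl}),
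$$
T_v\phi_{u,j}=\omega_u(v)\psi(j(v))\phi_{u,j}\qquad(v\in\Lambda_u).
$$
Distinct $j$ give distinct characters $\psi\circ j$. Hence $(\phi_{u,j})_{j\in\Lambda_u^*}$ is an orthonormal basis of $\R^D$, and by testing on this basis,
\begin{align}\label{projector}
\phi_{u,j}\phi_{u,j}^*=\frac1D\sum_{v\in\Lambda_u}\omega_u(v)\psi(j(v))T_v.
\end{align}

\begin{lemma}\label{Sparse}
For $u\neq u'$ there is $\kappa_{uu'}\in F$ such that
$$
|\langle\phi_{u,j},\phi_{u',j'}\rangle|=
\begin{cases}
1/q,&j(v_{uu'})+j'(v_{uu'})=\kappa_{uu'},\\
0,&\text{otherwise}.
\end{cases}
$$
\end{lemma}

\begin{proof}
By (\ref{Weyl}), $\omega_u(v)\omega_u(v')=\psi(\xi'\cdot h)\omega_u(v+v')$, and the same holds for $u'$. So $\omega_u\omega_{u'}$ is an additive character of $\Lambda_u\cap\Lambda_{u'}$. Write its value at $tv_{uu'}$ as $\psi(t\kappa_{uu'})$. The trace of the product of two projections (\ref{projector}) is
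$$
\langle\phi_{u,j},\phi_{u',j'}\rangle^2=\frac1D\sum_{t\in F}\psi\Big(t\big(\kappa_{uu'}+j(v_{uu'})+j'(v_{uu'})\big)\Big).
$$
This is $q/D=q^{-2}$ in the first case and zero in the second.
\end{proof}

We need one more basis, nearly unbiased to all the others.

\begin{lemma}\label{Flat}
There is an orthonormal basis $(\chi_\eta)_{\eta\in F^3}$ of $\R^D$ with $|\langle\chi_\eta,\phi_{u,j}\rangle|\leq64/\sqrt D$ for all $\eta,u,j$.
\end{lemma}

\begin{proof}
Take $\chi_\eta(x)=D^{-1/2}\psi(x_1^3+x_2^5+x_3^9+\eta\cdot x)$. The exponents are $2^i+1$, and $\psi(x_i^{2^i}h_i)=\psi(x_ih_i^{2^{-i}})$. Summing over $x$ shows that $\langle\chi_\eta,T_v\chi_\eta\rangle$ equals $\pm1$ on
$$
\Gamma=\{(h,\xi):\xi_i=h_i^{2^i}+h_i^{2^{-i}},\ i=1,2,3\}
$$
and vanishes elsewhere. By (\ref{projector}), it suffices to prove $|\Gamma\cap\Lambda_u|\leq64^2$.

If $u=(1,a)$, then $\Lambda_u=\{(h,a\times h):h\in F^3\}$. We must count the solutions of
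$$
h_i^{4^i}=h_i+(a\times h)_i^{2^i},\qquad i=1,2,3.
$$
Each right side has smaller degree than the left side. So every function on the solution set is represented by a polynomial of degree less than $4^i$ in each $h_i$. Comparing dimensions, there are at most $4\cdot16\cdot64=64^2$ solutions.

If $u=(0,a)$ with $a\neq0$, then each $(h,\xi)\in\Lambda_u$ has $a\cdot\xi=0$ and $h=t^8a$ for a unique $t\in F$. On $\Gamma$ this gives
$$
\sum_{i=1}^3\Big(a_i^{1+2^i}t^{2^{3+i}}+a_i^{1+2^{-i}}t^{2^{3-i}}\Big)=0.
$$
The six exponents of $t$ are distinct, so the polynomial is nonzero. It has at most $64$ roots.
\end{proof}

\subsection{A Fourth Moment Inequality}\label{s3.2}

Below, $\E$ denotes the average over all $ND$ pairs $(u,j)$.

\begin{lemma}\label{Fourth}
For $w\in\R^D$, let $y(u,j)=\sqrt D\,\langle w,\phi_{u,j}\rangle$, so that $\E y^2=\|w\|_2^2$. Then
\begin{align}\label{fourth}
\E y^4\leq4\sqrt q\,\|w\|_2^4+2\|w\|_2^2\,(\E y^6)^{1/3}.
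\end{align}
\end{lemma}

The point is the exponent $1/3$. For a unit vector, the Cauchy--Schwarz inequality gives only $\E y^4\leq(\E y^6)^{1/2}$. That would allow $|y|$ to equal $\sqrt q$ on a fraction $1/q$ of the pairs and to vanish elsewhere, which (\ref{fourth}) excludes for large $q$.

\begin{proof}
By homogeneity, assume $\|w\|_2=1$. Put $c_v=\langle w,T_vw\rangle$, so $|c_v|\leq1$. Define symmetric matrices
$$
X=\frac1D\sum_{v\in\mathcal Z}c_vT_v,\qquad X_u=\frac1D\sum_{v\in\Lambda_u\setminus\{0\}}c_vT_v.
$$
By (\ref{projector}), the eigenvalues of $X_u$ are $(y(u,j)^2-1)/D$. Set $\delta=D^{-1}\sum_{v\in\mathcal Z}c_v^2$. By (\ref{Weyl}),
\begin{align}\label{delta}
\langle w,Xw\rangle=\delta,\qquad\tr X^2=\delta.
\end{align}
By (K2),
$$
\frac ND\,\E(y^2-1)^2=\sum_u\tr X_u^2=(q+1)\delta,
$$
and therefore
\begin{align}\label{y4}
\E y^4=1+\E(y^2-1)^2\leq1+q\delta.
\end{align}
We bound $\delta$ by estimating $\tr X^3$ from both sides.

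First, the lower bound. By (K2), $X=(q+1)^{-1}\sum_uX_u$. So every eigenvalue of $X$ is at least $-N/((q+1)D)\geq-2/q$. By (\ref{delta}), the largest eigenvalue is at least $\delta$, and the squares of the eigenvalues sum to $\delta$. Hence
\begin{align}\label{trlower}
\tr X^3\geq\delta^3-\frac{2\delta}q.
\end{align}

Next, the upper bound. Expand $\tr X^3$ using (\ref{Weyl}). Only triples $v,v',v''\in\mathcal Z$ with $v+v'+v''=0$ contribute, and each contributes $\pm D^{-2}c_vc_{v'}c_{v''}$. The same terms, with the same signs, make up $\sum_u\tr X_u^3$. There a term occurs once if $v,v'$ are not proportional, by (K3), and $q+1$ times if they are, by (K2). Thus
$$
\Big|\tr X^3-\sum_u\tr X_u^3\Big|\leq\frac q{D^2}\sum_{v\in\mathcal Z}\sum_{t\in F\setminus\{0\}}|c_v||c_{tv}|
\leq\frac{q^2}{D^2}\sum_{v\in\mathcal Z}c_v^2=\frac\delta q.
$$
Moreover,
$$
\sum_u\tr X_u^3=\frac N{D^2}\,\E(y^2-1)^3\leq2q^{-3}\,\E y^6.
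$$

Together with (\ref{trlower}), these estimates give $\delta^3\leq3\delta/q+2q^{-3}\E y^6$. Hence
$$
q\delta\leq\max\big\{\sqrt{6q},\ (4\E y^6)^{1/3}\big\},
$$
and (\ref{fourth}) follows from (\ref{y4}).
\end{proof}

\subsection{The Construction and Its Coherence}\label{s3.3}

For each $u\in\mathcal P$, choose $\ell_{u,1},\ldots,\ell_{u,4}\in\Lambda_u^*$ so that
\begin{align}\label{separate}
\big(\ell_{u,i}(v_{uu'})\big)_{i=1}^4\neq\big(\ell_{u',i}(v_{uu'})\big)_{i=1}^4\qquad\text{for all }u\neq u'.
\end{align}
This can be done one $u$ at a time, because each earlier $u'$ excludes a fraction $q^{-4}$ of the choices and $N<q^4$. Put $g_u(t)=\sum_{i=1}^4t^i\ell_{u,i}$ for $t\in F$.

Write $\R^m=\R^F\otimes\R^D$, and let $(e_t)_{t\in F}$ be the standard basis of $\R^F$. For each pair $(u,j)$, let $H_{u,j}$ be a Hadamard matrix with entries $\pm1$, indexed by $F\times F$. The columns of $A$ are
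\begin{align}\label{columns}
A_{u,j,r}=\frac1{\sqrt q}\sum_{t\in F}H_{u,j}(r,t)\,e_t\otimes\phi_{u,j+g_u(t)}\qquad(u\in\mathcal P,\ j\in\Lambda_u^*,\ r\in F),
\end{align}
together with the $m$ vectors $e_t\otimes\chi_\eta$. The concatenation is modeled on Kerdock codes \cite{K1972,CCKS1997}. The use of arbitrary Hadamard matrices on blocks that interact in few positions follows Wocjan and Beth \cite{WB2005} and Fickus, Mixon and Tremain \cite{FMT2012}.

\begin{lemma}\label{Coherence}
For every choice of the $H_{u,j}$, the columns of $A$ form $N+1$ orthonormal bases, and $\mu(A)\leq64/\sqrt m$.
\end{lemma}

\begin{proof}
For fixed $u$, the vectors $e_t\otimes\phi_{u,j+g_u(t)}$, indexed by $(j,t)$, form an orthonormal basis. The matrices $H_{u,j}/\sqrt q$ are orthogonal, so the vectors $A_{u,j,r}$ with fixed $u$ do too.

Let $u\neq u'$. By Lemma \ref{Sparse}, the index $t$ contributes to $\langle A_{u,j,r},A_{u',j',r'}\rangle$ only if
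$$
\big(j+g_u(t)\big)(v_{uu'})+\big(j'+g_{u'}(t)\big)(v_{uu'})=\kappa_{uu'}.
$$
By (\ref{separate}), the left side is a nonconstant polynomial in $t$ of degree at most four. Each solution contributes $\pm q^{-2}$, so the inner product has modulus at most $4/\sqrt m$.

Finally, Lemma \ref{Flat} gives $|\langle A_{u,j,r},e_t\otimes\chi_\eta\rangle|\leq64/\sqrt{qD}=64/\sqrt m$.
\end{proof}

\subsection{The Quotient Constant}\label{s3.4}

We take the $H_{u,j}$ to be independent copies of
$$
H(r,t)=\zeta_t\,\psi(r\pi(t)),
$$
where the $\zeta_t$ are independent uniform signs and $\pi$ is an independent uniform permutation of $F$. We use Kolmogorov's lower exponential bound in the following form.

\begin{lemma}[{\cite[Lemma 8.1]{LT1991}}]\label{Kolmogorov}
For every $\gamma>0$ there are $\tau_\gamma,c_\gamma>0$ such that
$$
\Prob\Big(\sum_t\zeta_ta_t>\tau\Big)\geq e^{-(1+\gamma)\tau^2/2}
$$
whenever $\|a\|_2=1$, $\tau\geq\tau_\gamma$ and $\tau\|a\|_\infty\leq c_\gamma$.
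\end{lemma}

\begin{lemma}\label{Block}
Fix $0<\varepsilon\leq1/4$, and let $q$ be large in terms of $\varepsilon$. Put $\tau=\sqrt{6(1-\varepsilon)\log q}$. If $a\in\R^F$ is a unit vector with $\sum_ta_t^4\leq2q^{-1/4}$, then
$$
\Prob(\|Ha\|_\infty>\tau)\geq q^{-2+\varepsilon}.
$$
\end{lemma}

\begin{proof}
Let $Y=Ha$. Since $\|a\|_\infty\leq2q^{-1/16}$, Lemma \ref{Kolmogorov} gives $\Prob(Y_r>\tau)\geq q^{-3+3\varepsilon-o(1)}$ for each $r$, uniformly in $a$.

Let $r\neq r'$. The rows $r$ and $r'$ of $H$ agree on the set $J=\{t:\psi((r+r')\pi(t))=1\}$. This is a uniform subset of $F$ of size $q/2$. It has the law of a uniform subset of $F$ conditioned on an event of probability at least $1/(q+1)$. So Hoeffding's inequality gives
$$
\Prob\Big(\sum_{t\in J}a_t^2>\frac23\Big)\leq(q+1)\exp(-q^{1/4}/36).
$$
Given $\pi$, the variable $(Y_r+Y_{r'})/2$ is a Rademacher sum with coefficients $(a_t)_{t\in J}$. By Hoeffding's inequality again,
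$$
\Prob(Y_r>\tau,\ Y_{r'}>\tau)\leq e^{-3\tau^2/4}+(q+1)\exp(-q^{1/4}/36)\leq2q^{-9(1-\varepsilon)/2}.
$$
Bonferroni's inequality now yields
$$
\Prob\big(\max_rY_r>\tau\big)\geq q^{-2+3\varepsilon-o(1)}-q^{-5/2+9\varepsilon/2}\geq q^{-2+\varepsilon},
$$
where the last step uses $\varepsilon<1/3$.
\end{proof}

We finish with the usual net argument for random polytopes, as in \cite{LPRT2005}.

\begin{proof}[Proof of Theorem \ref{Main}]
By Lemma \ref{Coherence} and Proposition \ref{Upper}, only the lower bound on $\alpha(A)$ remains. Fix $0<\varepsilon\leq1/4$, let $q$ be large, and put $K=\sqrt{6\log q}$.

For a unit vector $w=\sum_te_t\otimes w_t\in\R^m$, define
$$
y_t(u,j)=\sqrt D\,\langle w_t,\phi_{u,j+g_u(t)}\rangle,\qquad V(u,j)=\sum_ty_t(u,j)^2.
$$
By (\ref{columns}),
\begin{align}\label{rademacher}
\sqrt m\,\langle w,A_{u,j,r}\rangle=\sum_tH_{u,j}(r,t)\,y_t(u,j).
\end{align}
Call $w$ \emph{spread} if
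\begin{align}\label{spread}
\|w_t\|_2^2\leq K^2/q\quad\text{for all }t,\qquad V(u,j)\leq K^2\quad\text{for all }(u,j).
\end{align}
Neither the $y_t$ nor this property depends on the matrices $H_{u,j}$.

\textbf{Case 1: $w$ is not spread.} Parseval's identity gives
$$
\|w_t\|_2^2=\sum_\eta\langle w,e_t\otimes\chi_\eta\rangle^2\leq\frac mq\|A^*w\|_\infty^2
$$
and
$$
V(u,j)=\frac mq\sum_r\langle w,A_{u,j,r}\rangle^2\leq m\|A^*w\|_\infty^2.
$$
Hence $\sqrt m\,\|A^*w\|_\infty>K$ for every choice of the $H_{u,j}$.

\textbf{Case 2: $w$ is spread.} By (\ref{spread}), $\E y_t^6\leq K^4\|w_t\|_2^2\leq K^6/q$. The map $(u,j)\mapsto(u,j+g_u(t))$ is a bijection, so Lemma \ref{Fourth} applies to $y_t$ and gives
$$
\E y_t^4\leq\big(4K^2q^{-1/2}+2K^2q^{-1/3}\big)\|w_t\|_2^2.
$$
Summing over $t$, we get
\begin{align}\label{light}
\E\sum_ty_t^4\leq6K^2q^{-1/3}.
\end{align}

Call $(u,j)$ \emph{good} if $V(u,j)\geq1-\varepsilon$ and $\sum_ty_t(u,j)^4\leq q^{-1/4}$. Since $\E V=1$ and $V\leq K^2$, the first condition holds for a fraction at least $\varepsilon/K^2$ of the pairs. By (\ref{light}), the second fails for a fraction at most $6K^2q^{-1/12}$. As $ND\geq q^6$, there are at least $\varepsilon q^6/(2K^2)$ good pairs.

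For a good pair, Lemma \ref{Block} applies to $a_t=y_t(u,j)/\sqrt{V(u,j)}$. So with probability at least $q^{-2+\varepsilon}$, one of the $q$ sums (\ref{rademacher}) exceeds $(1-\varepsilon)K$ in modulus. Different pairs are independent. Therefore
\begin{align}\label{failure}
\Prob\big(\sqrt m\,\|A^*w\|_\infty\leq(1-\varepsilon)K\big)\leq\exp\Big(-\frac{\varepsilon q^{4+\varepsilon}}{2K^2}\Big).
\end{align}

Thus (\ref{failure}) holds for every unit vector. The unit sphere has a $(1/m)$-net of size at most $(3m)^m=\exp(q^4\log(3q^4))$. By a union bound, with probability tending to one, $\sqrt m\,\|A^*w\|_\infty>(1-\varepsilon)K$ on the whole net. The function $w\mapsto\|A^*w\|_\infty$ is $1$-Lipschitz, so by (\ref{dual}),
$$
\sqrt m\,\alpha(A)\geq(1-\varepsilon)K-m^{-1/2}.
$$
Since $\varepsilon$ is arbitrary and $K^2=(2+o(1))\log(n/m)$, the theorem follows.
\end{proof}

In particular, there is an absolute constant $q_0$ such that the matrices of Theorem \ref{Main} satisfy
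\begin{align}\label{simple}
\mu(A)\leq64q^{-2},\qquad\alpha(A)\geq q^{-2}\sqrt{\log q}\qquad(q\geq q_0).
\end{align}

\begin{proof}[Proof of Theorem \ref{Tradeoff}]
The upper bound is Proposition \ref{Upper}(2). For the lower bound, let $q$ be the least power of two with $q\geq q_0$ and $64q^{-2}\leq\mu$. Then $1/\mu\leq q^2\leq C/\mu$, and (\ref{simple}) gives the claim.
\end{proof}

\section{Recovery of Non-sparse Signals}\label{s4}

Let $n\geq2m$, and suppose that $A$ satisfies $\mu(A)<1/(2s-1)$ and $LQ(\theta/\sqrt s)$. Theorem \ref{Tradeoff}, together with the bound $\alpha(A)\leq1$ when $s\leq2$, gives
\begin{align}\label{theta}
\theta\leq C\sqrt{\frac{\log(2s)}s}.
\end{align}
So for large $s$, no such matrix has $\theta\geq1/34$.

We now examine the effect on recovery. We take $\mu(A)\leq1/(8s)$ to keep the other constants absolute. The upper bound below is the argument of \cite{W2010} and \cite[Section 3.2]{LC2018} with $\theta$ kept explicit. We retain the term $\|Ax_{-\max(s)}\|_2$, because coherence does not bound it by a constant multiple of $\|x_{-\max(s)}\|_2$.

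\begin{proposition}\label{RecoveryUpper}
Let $A$ satisfy $\mu(A)\leq1/(8s)$ and $LQ(\theta/\sqrt s)$, where $0<\theta\leq1$. Let $\lambda>0$ and $\|A^*z\|_\infty\leq\lambda/2$. Then every solution $\hat x$ of (\ref{Lasso}) or (\ref{DS}) satisfies
$$
\|\hat x-x\|_2\leq9\sqrt s\,\lambda+\frac5\theta\|Ax_{-\max(s)}\|_2+\|x_{-\max(s)}\|_2.
$$
\end{proposition}

The factor $1/\theta$ cannot be improved anywhere in the range (\ref{theta}), up to the constant in that range.

\begin{theorem}\label{RecoveryLower}
There is an absolute constant $c_0>0$ with the following property. Let $s\geq1$ and $0<\theta\leq c_0\sqrt{\log(2s)/s}$. Then there are a unit vector $x^0$ and a matrix $A$, with $n\geq2m$, $\mu(A)\leq1/(8s)$ and $LQ(\theta/\sqrt s)$, such that the signals $x=Rx^0$, $R>0$, satisfy
$$
\|Ax_{-\max(s)}\|_2=\|x_{-\max(s)}\|_2\leq R.
$$
Moreover, for every fixed $\lambda>0$ and $z$, any solutions $\hat x$ of (\ref{Lasso}) or (\ref{DS}) satisfy
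$$
\liminf_{R\to\infty}\frac{\|\hat x-x\|_2}R\geq\frac1{18\theta}.
$$
\end{theorem}

We recall the standard cone inequality.

\begin{lemma}[{\cite[Lemmas 2.2 and 2.5]{LC2018}}]\label{Cone}
Let $b=Ax'+z$ with $\lambda>0$ and $\|A^*z\|_\infty\leq\lambda/2$, and let $\hat x$ solve (\ref{Lasso}) or (\ref{DS}). Then $h=\hat x-x'$ satisfies
$$
\|h_{-\max(s)}\|_1\leq3\|h_{\max(s)}\|_1+4\|x'_{-\max(s)}\|_1.
$$
\end{lemma}

\begin{proof}[Proof of Proposition \ref{RecoveryUpper}]
Put $L=\sqrt s\,\|Ax_{-\max(s)}\|_2/\theta$. Choose $\tilde x$ with $A\tilde x=Ax_{-\max(s)}$ and $\|\tilde x\|_1\leq L$. Let $x'=x_{\max(s)}+\tilde x$ and $h=\hat x-x'$. Then $Ax'=Ax$ and $\|x'_{-\max(s)}\|_1\leq L$.

Both estimators satisfy $\|A^*(b-A\hat x)\|_\infty\leq\lambda$, so $\|A^*Ah\|_\infty\leq3\lambda/2$. The coherence bound and Lemma \ref{Cone} give
$$
\|h\|_\infty\leq\frac{3\lambda}2+\frac{\|h\|_1}{8s},\qquad\|h\|_1\leq4s\|h\|_\infty+4L.
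$$
Hence $\|h\|_1\leq12s\lambda+8L$ and $\|h\|_\infty\leq3\lambda+L/s$. It follows that $\|h\|_2\leq9\sqrt s\,\lambda+3L/\sqrt s$. Also
$$
\|\tilde x\|_2^2\leq\|A\tilde x\|_2^2+\mu(A)\|\tilde x\|_1^2\leq4L^2/s.
$$
The claim follows from $\hat x-x=h+\tilde x-x_{-\max(s)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{RecoveryLower}]
Put $\alpha=3\theta/\sqrt s$, and let $q$ be the largest power of two with $q^{-2}\sqrt{\log q}\geq\alpha$. If $c_0$ is small enough, then
$$
q\geq q_0,\qquad64q^{-2}\leq\frac1{8s},\qquad\alpha\leq\frac1{6\sqrt s}.
$$
By maximality of $q$, we have $\alpha^{-2}\leq16q^4$. Let $A_0$ be the matrix of Theorem \ref{Main}. By (\ref{simple}), $\mu(A_0)\leq1/(8s)$ and $\alpha(A_0)\geq\alpha$.

We attach a second block. Let $M=\lceil\alpha^{-2}\rceil\geq36s$, $\gamma=2/\sqrt M$ and $\mathbf e=M^{-1/2}(1,\ldots,1)\in\R^M$. Let $f_0,\ldots,f_{8s}\in\R^{8s}$ be the unit vertices of a regular simplex centered at the origin. Define $B$ to have the columns
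$$
\big(\sqrt{1-\gamma^2}\,f_i,\ \gamma\mathbf e\big)\quad(0\leq i\leq8s),\qquad(0,e_l)\quad(1\leq l\leq M),
$$
and let $A$ be the block diagonal matrix with blocks $A_0$ and $B$. It has at most $18q^4$ rows and at least $q^7$ columns, so $n\geq2m$. The inner products of distinct columns of $B$ are $\gamma^2-(1-\gamma^2)/(8s)$, $2/M$ and $0$. Hence $\mu(A)\leq1/(8s)$.

To check the quotient property, let $w=(w_0,w_1,w_2)\in\R^{q^4}\times\R^{8s}\times\R^M$ satisfy $\|A^*w\|_\infty\leq1$. Then $\|w_0\|_2^2\leq\alpha^{-2}$ and $\|w_2\|_2^2\leq M$. Consequently $\sqrt{1-\gamma^2}\,|\langle f_i,w_1\rangle|\leq1+\gamma\sqrt M=3$. Since $\gamma^2\leq1/9$,
$$
\|w_1\|_2^2=\frac{8s}{8s+1}\sum_i\langle f_i,w_1\rangle^2\leq81s\leq3M.
$$
So $\|w\|_2^2\leq\alpha^{-2}+4M\leq9\alpha^{-2}$, and $\alpha(A)\geq\alpha/3=\theta/\sqrt s$.

Let $x^0$ equal $\mathbf e$ on the last $M$ coordinates and zero elsewhere. The last $M$ columns are orthonormal, which gives the statement about the tails.

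We next minimize $\|y\|_1$ subject to $Ay=Ax^0$. A minimizer vanishes on the block $A_0$. Its coefficients on the simplex columns must all be equal, say to $t/((8s+1)\gamma)$, and its last $M$ coordinates are then $(1-t)\mathbf e$. The $\ell_1$ norm is
$$
\sqrt M\Big(\frac{|t|}2+|1-t|\Big),
$$
which has its unique minimum at $t=1$. Call this minimizer $x^1$. Its support is disjoint from that of $x^0$, so
$$
\|x^1-x^0\|_2\geq\|x^1\|_2=\frac{\sqrt M}{2\sqrt{8s+1}}\geq\frac1{6\alpha\sqrt s}=\frac1{18\theta}.
$$

Finally, fix $\tilde z$ with $A\tilde z=z$. The vector $Rx^1+\tilde z$ fits $b$ exactly. Hence both estimators satisfy
$$
\|\hat x\|_1\leq R\|x^1\|_1+\|\tilde z\|_1,\qquad\|A^*(b-A\hat x)\|_\infty\leq\lambda.
$$
As $R\to\infty$, the vectors $\hat x/R$ stay bounded, and every limit point $y$ has $Ay=Ax^0$ and $\|y\|_1\leq\|x^1\|_1$. Thus $\hat x/R\to x^1$, which completes the proof.
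\end{proof}

\begin{remark}
Theorem \ref{RecoveryLower} holds for each $z$, so it applies to Gaussian noise of any fixed level $\sigma$. With probability tending to one as $R\to\infty$,
$$
\|\hat x-x\|_2^2\geq\frac c{\theta^2}\bigg(\sum_{i\in\operatorname{supp}(x_{\max(s)})}\min\{\sigma^2,x_i^2\}+\|x_{-\max(s)}\|_2^2\bigg).
$$
The bracket is the benchmark of \cite[Theorem 3.3]{LC2018}. At the largest allowed $\theta$, the factor in front has order $s/\log(2s)$, while $\log n=O(\log(2s))$. So coherence and a quotient constant of optimal order do not imply an oracle inequality with a logarithmic factor. This does not contradict such an inequality for Gaussian matrices, which have the restricted isometry property at orders far above $1/\mu(A)$.
\end{remark}

\section{Conclusions and Discussion}\label{s5}

For $n\geq2m$ and $\mu<1/4$, the best quotient constant compatible with coherence $\mu$ has order $\mu\sqrt{\log(1/\mu)}$ (Theorem \ref{Tradeoff}). In the dimensions of Theorem \ref{Main}, coherence within a constant of the Welch bound costs asymptotically nothing in the quotient constant. For the approach of \cite{LC2018} to non-sparse signals, a quotient constant of optimal order at coherence $1/(8s)$ gives a tail factor of order $\sqrt{s/\log(2s)}$, and this factor is attained (Proposition \ref{RecoveryUpper} and Theorem \ref{RecoveryLower}).

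Three questions remain. We have not optimized the constant $64$, and we do not know whether it can be $1+o(1)$ when $n/m$ is a fixed power of $m$. Our construction has $n\sim m^{7/4}$, and we have not treated other powers of $m$. Finally, the Hadamard matrices in (\ref{columns}) are chosen at random, and an explicit choice would be of interest.

\end{document}
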